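\documentclass{llncs}
\usepackage{amsmath,amssymb,bm,framed}

\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Normal{\mathcal{N}}
\def\Risk{\mathcal{L}}
\def\iu{\mathrm{i}}
\DeclareMathOperator{\bigO}{\mathcal{O}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\re}{Re}
\newcommand{\rms}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Learning tensor machines in fixed-parameter time from randomly centered Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning tensor machines in fixed-parameter time}
\institute{}
\maketitle

\begin{abstract}
Tensor Machines are sums of a few products of linear forms. They were proposed in the hope that fitting such features to the target costs less than sampling them at random. We prove a guarantee of this kind for the squared loss and any labeling rule with bounded fourth moment. The inputs are Gaussian with identity covariance, and their mean is randomly perturbed after the labeling rule has been fixed. From $Cdr^2\log(2dr)$ examples, and in time $C(dr)^5$, our algorithm predicts within $\varepsilon$ of the best Tensor Machine of degree $q$ and rank $r$ on $\reals^d$. Target-agnostic methods need $\Omega_q(d^q)$ features in the same setting. The factor $C$ is very large, but depends only on $q$, $\varepsilon$ and the size of the perturbation. The competing Tensor Machine is subject to no condition on its norms, signs or conditioning. The predictor is built from tensor trains and need not be a Tensor Machine. The same algorithm competes with Factorization Machines of any fixed degree and with Lipschitz one-hidden-layer networks, again with absolute exponents in dimension and width.
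\end{abstract}

\section{Introduction}

Regression with a polynomial kernel of degree $q$ on $\reals^d$ is linear regression on roughly $d^q$ monomials. Random feature maps~\cite{RR07} replace the monomials with a random sample of simple functions, such as the products $\prod_{j=1}^q\ip{\omega_j}{x}$ of Kar and Karnick~\cite{KK12}. The sample is drawn without looking at the labels, so it has to be large enough for all targets at once.

Yang and Gittens~\cite{YG15} proposed to optimize the vectors $\omega_j$ instead. Their \emph{Tensor Machines} of degree $q$ and rank $r$ are the functions
\begin{equation}\label{eq:tm}
 g(x)=\omega^0+\ip{\omega^1}{x}+\sum_{p=2}^q\sum_{i=1}^r\prod_{j=1}^p\ip{\omega_j^{p,i}}{x}.
\end{equation}
They asked whether optimized features can achieve less error than sampled ones without more computation. Their experiments suggest so, and their Rademacher bound controls the number of examples. It does not address the cost of finding a good fit. A cost of $d^{\bigO(q)}$ would be no gain, since it suffices to fit every monomial. The computational side of their question is therefore the following.

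\begin{framed}
\centerline{\textbf{Can the degree be removed from the exponent?}}
\noindent Given random examples with arbitrary labels, can one predict almost as well as the best Tensor Machine of degree $q$ and rank $r$, in time polynomial in $d$ and $r$ with exponents that do not depend on $q$?
\end{framed}

For standard Gaussian inputs, statistical query algorithms cannot do this even when $r=1$ (Section~\ref{sxn:comparison}). We show that the answer is positive once the center of the Gaussian receives a random perturbation of any fixed size per coordinate. Our algorithm uses $\bigO(dr^2\log(2dr))$ examples and $\bigO((dr)^5)$ operations. The degree, the accuracy and the size of the perturbation enter only the implied constant. The algorithm is improper, in that it returns a polynomial stored as tensor trains. The constant is far too large for practical use.

The main difficulty is the dependence on $r$. A natural plan is to find the subspace that the predictor depends on, and then to run polynomial regression inside it. Consider, however,
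\[
 g(x)=r^{-1/2}\sum_{i=0}^{r-1} x_{iq+1}\cdots x_{iq+q},\qquad d=qr,\quad q\ge2 .
\]
The first unfolding of its coefficient tensor has $d$ equal singular values. A function of $m$ linear forms thus captures at most a fraction $m/d$ of its degree-$q$ part, and the plan costs $r^{\Omega(q)}$.

We reduce dimension in tensor space instead. The Hermite coefficient tensor of order $k+1$ is the derivative of the one of order $k$ with respect to the center of the inputs. At a typical point, the derivative of a family of low-rank tensors is tangent to the set of low-rank tensors. So each tensor tells us where to look for the next, in a space of dimension $\bigO(d^2r^2)$ rather than $d^{k+1}$. Our main lemma makes this quantitative. Its constants involve no dimension, rank or condition number, and it applies to the low-rank \emph{part} of an arbitrary target.

\section{Prior Work}

Several algorithms learn polynomials under structural assumptions on the labels. Andoni et al.~\cite{APVZ14} learn polynomials that are sparse in a known basis, under Gaussian or uniform inputs, with exponents independent of the degree. Chen and Meka~\cite{CM20} learn polynomials of a bounded number of unknown linear forms from noiseless Gaussian examples. Kayal and Saha~\cite{KS19} reconstruct non-degenerate sums of products of linear forms from exact queries. None of these results allows arbitrary labels.

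Our model is the Gaussian analogue of the smoothed product distributions of Kalai, Samorodnitsky and Teng~\cite{KT08,KST09}. They find the large Fourier coefficients of a Boolean function by growing monomials one variable at a time, and use them to learn decision trees agnostically. The idea of climbing through the degrees with the help of a random bias is theirs. In our setting there is no preferred basis, and no single coefficient need be large. Cornacchia, Mikulincer and Mossel~\cite{CMM25} study randomly shifted Gaussians. They show that single-index models become easy, and leave general multi-index models open. Smoothing the \emph{competitor}, as in~\cite{CKKMS24}, is a different model.

Liu and Li~\cite{LL22} and Diakonikolas and Kane~\cite{DK24} estimate high-order moment tensors implicitly, in nested subspaces of polynomial dimension. For centered Gaussians this learns positive combinations of $r$ ReLUs in time $\mathrm{poly}(d,r)2^{\mathrm{poly}(1/\varepsilon)}$~\cite{DK24}, and fully polynomial algorithms for that class are now known~\cite{DDWZ26,Z26}. We also work with nested subspaces. The construction in~\cite{DK24} needs positive weights, so that even moments reveal the span of the components, and our tangent spaces take the place of that assumption.

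With arbitrary labels and centered inputs, even one ReLU requires $d^{\mathrm{poly}(1/\varepsilon)}$ in the statistical query model~\cite{DKPZ21}. Diakonikolas et al.~\cite{DKKTZ23} avoid this barrier by querying the labels. Their dimension reduction competes with functions of $r$ linear forms in time $\mathrm{poly}(d)\,r^{\mathrm{poly}(1/\varepsilon)}$. To our knowledge, no earlier algorithm competes with Tensor Machines, or with Lipschitz shallow networks, from independent examples with arbitrary labels and with absolute exponents in both $d$ and $r$.

Our tools include the tensor-train SVD~\cite{O11} and the tangent projector of~\cite{LOV15}. Sequential truncation is used for agnostic learning of matrix product states in~\cite{BBK24}. Lemma~\ref{lem:greedy} is an energy increment argument of the kind used for regularity lemmas~\cite{LS07}, and one telescoping step in Lemma~\ref{lem:tangent} is familiar from quantum union bounds~\cite{G15}.

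\section{Tensors and polynomials}\label{sxn:tensors}

A tensor of order $k$ is an element of $(\reals^d)^{\otimes k}$. We write $\|A\|$ for its Frobenius norm, $\sym A$ for its symmetrization, and $A[v]$ for its contraction with $v$ in the last index. For $1\le j<k$, the unfolding $A^{\langle j\rangle}$ is $A$ viewed as a $d^j\times d^{k-j}$ matrix.

The \emph{rank} of a tensor always means its tensor-train rank $\max_j\rk A^{\langle j\rangle}$, taken to be $0$ if $k\le1$. It is subadditive. A tensor of rank at most $\rho$ can be stored as a \emph{train} of $\bigO(kd\rho^2)$ numbers~\cite{O11}. For an integer $\rho\ge1$, correlation with such tensors defines the norm
\[
 \|A\|_{(\rho)}=\max\{\ip{A}{G}:\ \rk G\le\rho,\ \|G\|\le1\}.
\]
This norm increases with $\rho$, is at most $\|A\|$, and satisfies
\begin{equation}\label{eq:norms}
 \|A\|_{(\rho)}=\|A\|\ \text{ if }\rk A\le\rho,
 \qquad
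 \|A\|_{(\rho)}\le\sqrt\rho\,\|A^{\langle j\rangle}\|_{\mathrm{op}}\ \text{ for each } j.
\end{equation}
For random $A$, we put $\rms{A}=(\E\|A\|^2)^{1/2}$ and $\rms{A}_\rho=(\E\|A\|_{(\rho)}^2)^{1/2}$.

\paragraph{Hermite tensors.}
Define the symmetric tensors $H_k(u)$ by
\[
 \sum_{k\ge0}\ip{H_k(u)}{t^{\otimes k}}/\sqrt{k!}=e^{\ip{t}{u}-\|t\|^2/2}.
\]
A sequence $G=(G_0,\dots,G_q)$, where $G_k$ has order $k$ and need not be symmetric, defines the polynomial
\[
 g_G(x)=\sum_{k=0}^q\ip{G_k}{H_k(x-\mu)}.
\]
Its squared $L^2$ norm under $\Normal(\mu,I)$ is $\|g_G\|_\mu^2=\sum_k\|\sym G_k\|^2$. We write $\|G\|^2=\sum_k\|G_k\|^2$.

Fix a conditional law of $y$ given $x$, and let $\E_\mu$ denote expectation when $x\sim\Normal(\mu,I)$. The risk of $g$ is $\Risk_\mu(g)=\E_\mu(y-g(x))^2$. The \emph{Hermite tensors of the target} are $M_k(\mu)=\E_\mu[yH_k(x-\mu)]$. Bessel's inequality gives $\sum_k\|M_k\|^2\le\E_\mu y^2$, and
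\begin{equation}\label{eq:risk}
 \Risk_\mu(g_G)=\E_\mu y^2-\sum_{k=0}^q\|M_k\|^2+\sum_{k=0}^q\|M_k-\sym G_k\|^2 .
\end{equation}
If $\E[y\mid x]$ has polynomial growth, differentiating the Gaussian density gives
\begin{equation}\label{eq:derivative}
 M_k(\mu)=\nabla_\mu^k\,\E_\mu y/\sqrt{k!},\qquad \nabla M_k=\sqrt{k+1}\,M_{k+1}.
\end{equation}

These tensors can be estimated without knowing $\mu$. Let $x'\sim\Normal(\mu,I)$ be a second input, let $z\sim\Normal(0,I)$, both independent of $(x,y)$, and set
\[
 \zeta=x-x'+\iu\sqrt2\,z,\qquad \Psi_k=\re\zeta^{\otimes k}/\sqrt{k!}.
\]
Then $\E_\mu[e^{\ip{t}{\zeta}}\mid x]=e^{\ip{t}{x-\mu}-\|t\|^2/2}$. The coordinates of $\zeta$ are independent circular complex Gaussians of variance $4$, so the monomials $\zeta^\alpha$ are orthogonal, with $\E|\zeta^\alpha|^2=4^{|\alpha|}\alpha!$. Hence
\begin{equation}\label{eq:psi}
 \E_\mu[\Psi_k\mid x,y]=H_k(x-\mu),\qquad
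 \E_\mu\Big(\sum_{k=0}^q\ip{G_k}{\Psi_k}\Big)^2\le4^q\|G\|^2 .
\end{equation}

\paragraph{Tangent spaces.}
Let $S$ have order $k\ge1$ and rank at most $\rho$. Let $U_j$ and $V_j$ be the column and row spaces of $S^{\langle j\rangle}$, with $U_0=V_k=\reals$. They are nested: $U_j\subseteq U_{j-1}\otimes\reals^d$ and $V_j\subseteq\reals^d\otimes V_{j+1}$. Let $P_j$ and $Q_j$ be the orthogonal projections onto them, set $P_k=0$, and put $E_j=P_{j-1}\otimes I-P_j$ for $1\le j\le k$. The projections $E_j\otimes I$ are mutually orthogonal and sum to the identity. The \emph{tangent projector} at $S$ is
\[
 \Pi_S=\sum_{j=1}^kE_j\otimes Q_j .
\]

We need two facts about it. First, $I-\Pi_S=\sum_{j<k}E_j\otimes(I-Q_j)$ and $E_j\preceq I-P_j$, so
\begin{equation}\label{eq:normal}
 \|(I-\Pi_S)A\|^2\le\sum_{j=1}^{k-1}\|(I-P_j)A^{\langle j\rangle}(I-Q_j)\|^2 .
\end{equation}
Second, by nestedness every element of $U_{j-1}\otimes\reals^d\otimes V_j$ has rank at most $\rho$. Thus $\Pi_SG$ always has rank at most $k\rho$, and moving the projector onto the test tensor gives
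\begin{equation}\label{eq:tests}
 \|(I-\Pi_S)A\|_{(\rho)}\le\|A\|_{((k+1)\rho)} .
\end{equation}

\section{Learning Tensor Machines}

For arbitrary labels, $M_k$ cannot be estimated in Frobenius norm from fewer than about $d^k$ examples. We look instead for a \emph{proxy}: a low-rank train $S$ such that $M_k-S$ is almost uncorrelated with all low-rank tensors. For $k\le1$ the sample mean of $y\Psi_k$ is a proxy. From a proxy $S$ for $M_k$, we obtain one for $M_{k+1}$ in three steps.
\begin{enumerate}
\item Split the range of $\Pi_S\otimes I$ into its $k$ blocks. Each is a space of matrices of size at most $\rho d\times\rho d$.
\item Estimate each block of $M_{k+1}$ from fresh copies of $y\Psi_{k+1}$, and keep its leading singular values.
\item Compress the sum of the blocks greedily, so that the residual has little correlation with tensors of somewhat larger rank than the result.
\end{enumerate}
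Lemma~\ref{lem:tangent} shows that for a random center, step~1 discards almost nothing that a low-rank tensor could detect. No step forms a tensor with $d^k$ entries.

The proxies are then used to minimize a ridge-regularized form of~\eqref{eq:risk} greedily. The gradient involves $\sym G_k$, whose rank may be far larger than that of $G_k$. We obtain a proxy for it by running the same three steps on synthetic data labeled by $G_k$. The appendix specifies all parameters.

\section{Generalization Error}

\begin{definition}[Randomly centered data]\label{def:model}
Fix $\sigma\in(0,1]$, a point $\mu_0\in\reals^d$, and a conditional law of $y\in\reals$ given $x\in\reals^d$. A center $\mu\sim\Normal(\mu_0,\sigma^2I)$ is drawn once. The learner then receives independent examples $(x,y)$ with $x\sim\Normal(\mu,I)$. We assume $\E y^4\le1$, where the expectation includes $\mu$. The learner knows $\sigma$, but not $\mu$, $\mu_0$ or the conditional law.
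\end{definition}

Running time counts exact arithmetic operations and Gaussian draws, with singular value decompositions at cubic cost. We state the main result for all tensor trains, and then specialize it. The competitor may depend on $\mu$.

\begin{theorem}\label{thm:main}
Let $q,R\ge1$ be integers, let $\varepsilon\in(0,1]$, and put
\[
 \opt_\mu=\min\big\{\Risk_\mu(g_G)+\varepsilon\|G\|^2:\ \rk G_k\le R\text{ for }0\le k\le q\big\}.
\]
Given randomly centered data, an algorithm that uses at most $CdR^2\log(2dR)$ examples and $C(dR)^5$ operations returns a polynomial $\hat f$ of degree at most $q$ with
\[
 \E\big(\Risk_\mu(\hat f)-\opt_\mu\big)_+\le\varepsilon .
\]
The expectation is over $\mu$, the examples and the algorithm. The polynomial can be stored and evaluated at cost $CdR^2$. Here $C\le\exp\big((2q/(\sigma\varepsilon))^{c^q}\big)$ for an absolute constant $c$.
\end{theorem}

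Markov's inequality turns this into a guarantee with any fixed confidence. For the classes below, the penalty term can be removed.

Say that a polynomial has \emph{width} at most $r$ if there are orthonormal coordinates in which, for every $i$, it is a sum of $r$ products $u(x_1,\dots,x_i)\,v(x_{i+1},\dots,x_d)$ of polynomials. A Factorization Machine~\cite{R10} of degree $q$ with $r$ factors per degree has width at most $(q+1)^2r$.

\begin{corollary}\label{cor:classes}
Given randomly centered data, one can compute $\hat f$ with
\[
 \E\Big(\Risk_\mu(\hat f)-\inf_{g\in\mathcal F}\Risk_\mu(g)\Big)_+\le\varepsilon
\]
for each of the following classes $\mathcal F$.
\begin{enumerate}
\item[(a)] All Tensor Machines~\eqref{eq:tm} of degree $q$ and rank $r$. This takes $Cdr^2\log(2dr)$ examples and time $C(dr)^5$, with $C=C(q,\varepsilon,\sigma)$.
\item[(b)] All polynomials of degree at most $q$ and width at most $r$, in unknown coordinates. This takes $Cd^3r^2\log(2dr)$ examples and time $C(d^2r)^5$, with $C=C(q,\varepsilon,\sigma)$.
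\item[(c)] All $\Lambda$-Lipschitz functions $\sum_{i=1}^rg_i(W_ix)$, where $W_i\in\reals^{s\times d}$ and each $g_i$ is measurable with polynomial growth. This takes $Cdr^2\log(2dr)$ examples and time $C(dr)^5$, with $C=C(s,\Lambda,\varepsilon,\sigma)$.
\end{enumerate}
\end{corollary}

In (c) only the sum has to be Lipschitz. With $s=1$, it covers every $\Lambda$-Lipschitz one-hidden-layer ReLU network with $r$ units, whatever its signs, biases and weight norms. The proofs are in the appendix.

\section{Comparisons}\label{sxn:comparison}

We compare Corollary~\ref{cor:classes}(a) with target-agnostic features and with learning at a fixed center. Both comparisons use standard orthogonality arguments; see~\cite{KMS20,BFJKMR94}. Below, $I$ ranges over the $q$-element subsets of $\{1,\dots,d\}$.

\subsection{Target-agnostic features}

The noiseless labels $y=f_I(x)=2^{-q}\prod_{i\in I}x_i$ come from a Tensor Machine with $r=1$. They satisfy Definition~\ref{def:model} with $\mu_0=0$.

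\begin{proposition}
For every $\mu$ and every $m$-dimensional space $V$ of square-integrable functions, the average over $I$ of $\min_{g\in V}\|f_I-g\|_\mu^2$ is at least $4^{-q}\big(1-m/\binom dq\big)$.
\end{proposition}
\begin{proof}
Project onto the Hermite polynomials of degree exactly $q$. This does not increase distances or the dimension of $V$. It maps the functions $2^qf_I$ to the orthonormal functions $\prod_{i\in I}(x_i-\mu_i)$, whose squared projections onto a space of dimension at most $m$ sum to at most $m$. \qed
\end{proof}

So at accuracy $4^{-q}/2$, a feature map chosen without the labels needs at least $\frac12\binom dq$ features, even if it knows the input distribution. Our algorithm takes time $\bigO_{q,\sigma}(d^5)$.

\subsection{Effect of the random center}

Let $x$ be standard Gaussian, $y=\chi_I(x)=\prod_{i\in I}\mathrm{sign}(x_i)$, and $\gamma=(2/\pi)^q$. The single feature $\sqrt\gamma\prod_{i\in I}x_i$ has risk $1-\gamma$. A statistical query returns the expectation of a function of $(x,y)$ with values in $[-1,1]$, up to an adversarial error $\tau$.

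\begin{proposition}
If a deterministic algorithm makes $n$ statistical queries and achieves risk at most $1-\gamma/2$ for every $I$, then $n/\tau^2+2/\gamma\ge\binom dq$.
\end{proposition}
\begin{proof}
Write each query as $\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le1$, and answer $\E\phi_0$. By Bessel's inequality, all the answers are valid except for at most $n/\tau^2$ sets $I$. An output $g\ne0$ has risk at least $1-(\E g\chi_I)^2/\E g^2$, and so succeeds for at most $2/\gamma$ sets. The output $0$ never succeeds. \qed
\end{proof}

Our analysis does not cover the quasi-Newton solvers of~\cite{YG15}. It also leaves open whether $C$ can be made polynomial in $1/\varepsilon$, and whether the output can be a Tensor Machine.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

Throughout, $K=q+2$. We derive Theorem~\ref{thm:main} from a guarantee for proxies and a lemma on greedy minimization.

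\begin{theorem}\label{thm:proxy}
Let $0\le k\le q$, $R\ge1$ and $\eta\in(0,1]$. Given randomly centered data, an algorithm that uses at most $CdR^2\log(2dR)$ examples and $C(dR)^5$ operations returns a random integer $\rho\in[R,CR]$, independent of $\mu$, and a train $S$ of rank at most $\rho$, such that
\[
 \rms{M_k-S}_{K\rho}\le\eta .
\]
Here $C\le\exp\big((2q/(\sigma\eta))^{c^q}\big)$ for an absolute constant $c$.
\end{theorem}

By~\eqref{eq:norms}, such an $S$ also satisfies $\rms{S}\le\rms{M_k}+\eta$.

\begin{lemma}\label{lem:greedy}
Let $M$ be a random tensor of order $k\le q$ with $\rms{M}\le1$. Let $\mathcal A$ be a fixed self-adjoint operator with $\lambda I\preceq\mathcal A\preceq I$, where $\lambda>0$. For an integer $T\ge1$, put
\[
 \rho_t=R(1+K^3T)^t,\qquad \xi=\lambda/(6\sqrt T).
\]
Start from $G^0=0$. Suppose that for each $t<T$, once $G^t$ is known, we can compute a train $Z^t$ such that, with $D^t=M-\mathcal AG^t$,
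\[
 \rms{Z^t-D^t}_{\rho_T}\le\xi\,(1+\rms{G^t}),\qquad \rms{Z^t}\le3(1+\rms{G^t}).
\]
Then one tensor-train SVD per step produces trains $G^t$ of rank at most $\rho_t$ such that, for an independent uniform index $t\in\{0,\dots,T-1\}$,
\[
 \rms{D^t}_{K\rho_t}\le\frac{15}{\lambda\sqrt T}.
\]
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
\emph{Proxies for a symmetrization.} Let $G$ be a known train of order $k$ with $\|G\|=1$. Simulate Definition~\ref{def:model} with $\mu_0=0$, $\sigma=1$ and the labels
\[
 y=4^{-k}\re\ip{G}{(x+\iu\sqrt2\,z)^{\otimes k}}/\sqrt{k!},
\]
where $z$ is a fresh standard Gaussian vector. Averaged over the simulated center, $x+\iu\sqrt2z$ has the law of $\zeta$. So~\eqref{eq:psi} gives $\E y^2\le4^{-k}$, and Gaussian hypercontractivity gives $\E y^4\le9^k(\E y^2)^2\le1$.

The function $\E[y\mid x]$ is a polynomial of degree at most $k$, whose degree-$k$ part is $4^{-k}\ip{G}{x^{\otimes k}}/\sqrt{k!}$. By~\eqref{eq:derivative}, its $k$th Hermite tensor is $4^{-k}\sym G$ at every center. We can therefore apply Theorem~\ref{thm:proxy} with accuracy $4^{-k}\xi$ and rescale. For any known train $G$, any $R'$ and any $\xi\le1$, this yields a train $S'$ with
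\[
 \rms{S'-\sym G}_{R'}\le\xi\|G\|,\qquad \rms{S'}\le2\|G\|.
\]
No real examples are used.

\emph{The regularized problem.} Fix $k\le q$ and let
\[
 J_k(G)=\|M_k-\sym G\|^2+\varepsilon\|G\|^2 .
\]
Apply Lemma~\ref{lem:greedy} with $\mathcal A=(\sym+\varepsilon I)/2$, $\lambda=\varepsilon/2$, $M=M_k/2$ and $T=\lceil7200(q+1)/\varepsilon^4\rceil$. To supply $Z^t$, let $S$ be the output of Theorem~\ref{thm:proxy} on the real data with parameters $(\rho_T,\xi)$. Let $S'_t$ be the simulated proxy for $\sym G^t$ with $R'=\rho_T$, computed with fresh randomness. Then $Z^t=(S-S'_t-\varepsilon G^t)/2$ satisfies both hypotheses.

Let $G_k=G^t$ for the random index $t$. As $M_k$ is symmetric,
\[
 J_k(G_k+B)=J_k(G_k)-4\ip{D^t}{B}+2\ip{B}{\mathcal AB}.
\]
If $G^*$ has rank at most $R$, then $B=G^*-G_k$ has rank at most $2\rho_t\le K\rho_t$. Hence
\[
 J_k(G_k)-J_k(G^*)\le4\|D^t\|_{(K\rho_t)}\|B\|-\varepsilon\|B\|^2\le\frac4\varepsilon\|D^t\|_{(K\rho_t)}^2 .
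\]
The right side does not depend on $G^*$, and has expectation at most $3600/(\varepsilon^3T)$. Sum over $k$ and use~\eqref{eq:risk}. For $G=(G_0,\dots,G_q)$ we obtain
\begin{equation}\label{eq:oracle}
 \E\big(\Risk_\mu(g_G)+\varepsilon\|G\|^2-\opt_\mu\big)_+\le\varepsilon/2 .
\end{equation}
Since $\E\opt_\mu\le\E y^2\le1$, it follows that $\E\Risk_\mu(g_G)\le2$ and $\E\|G\|^2\le2/\varepsilon$.

\emph{The predictor.} Draw $n_0=\lceil128\cdot4^q/\varepsilon^3\rceil$ fresh inputs $x'_l$ and standard Gaussian vectors $z_l$, and return
\[
 \hat f(x)=\frac1{n_0}\sum_{l=1}^{n_0}\sum_{k=0}^q\frac{\re\ip{G_k}{(x-x'_l+\iu\sqrt2\,z_l)^{\otimes k}}}{\sqrt{k!}} .
\]
Each term is the contraction of a train with a product tensor, so evaluation costs $CdR^2$. By~\eqref{eq:psi}, $\hat f$ is an average of independent unbiased estimates of $g_G$, and
\[
 \E\|\hat f-g_G\|_\mu^2\le4^q\,\E\|G\|^2/n_0\le(\varepsilon/8)^2 .
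\]
The Cauchy--Schwarz inequality gives
\[
 \E\big(\Risk_\mu(\hat f)-\Risk_\mu(g_G)\big)_+\le2\sqrt2\,\varepsilon/8+(\varepsilon/8)^2\le\varepsilon/2,
\]
which with~\eqref{eq:oracle} proves the risk bound.

We called Theorem~\ref{thm:proxy} at most $(q+1)(T+1)$ times, with rank parameter $R(1+K^3T)^T$ and accuracy at least $4^{-q}\varepsilon/(12\sqrt T)$. This gives the stated costs after enlarging $c$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:greedy}]
We first recall the tensor-train SVD of a tensor $Z=Z_0$ with target rank $m$. For $j=1,\dots,k-1$, let $O_j$ project onto the leading $m$ left singular vectors of $Z_{j-1}^{\langle j\rangle}$, omitting those with singular value zero, and put $Z_j=(O_j\otimes I)Z_{j-1}$. The output is $B=Z_{k-1}$, or $B=Z$ if $k\le1$.

The projections $O_j\otimes I$ decrease with $j$. So $B$ is an orthogonal projection of $Z$, and has rank at most $m$. The $j$th unfolding of $Z_{j-1}-Z_j$ has operator norm at most $\|Z\|/\sqrt m$. By~\eqref{eq:norms}, for every $\rho$,
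\begin{equation}\label{eq:ttsvd}
 \ip{Z}{B}=\|B\|^2,\qquad \|Z-B\|_{(\rho)}\le k\sqrt{\rho/m}\,\|Z\| .
\end{equation}

Let $B^t$ be the output for $Z^t$ with $m=K^3T\rho_t$, and set $G^{t+1}=G^t+B^t$. The rank bound follows by induction. Put $e_t=\|Z^t-D^t\|_{(\rho_T)}$ and
\[
 \Phi(G)=\ip{G-\mathcal A^{-1}M}{\mathcal A(G-\mathcal A^{-1}M)}.
\]
As $\rk B^t\le\rho_T$, we have $\ip{D^t}{B^t}\ge\|B^t\|^2-e_t\|B^t\|$. Therefore
\[
 \Phi(G^{t+1})\le\Phi(G^t)-2\ip{D^t}{B^t}+\|B^t\|^2\le\Phi(G^t)-\tfrac12\|B^t\|^2+2e_t^2 .
\]
Suppose that $\rms{G^s}\le3/\lambda$ for all $s\le t$, as holds for $t=0$. Then $\E e_s^2\le4/(9T)$. Since $\E\Phi(0)\le1/\lambda$, summing gives
\[
 \E\Phi(G^{t+1})+\tfrac12\sum_{s\le t}\rms{B^s}^2\le2/\lambda .
\]
Hence $\rms{G^{t+1}}\le\rms{\mathcal A^{-1}M}+\sqrt2/\lambda\le3/\lambda$, and these bounds hold for all $t<T$.

For uniform $t$ we thus have $\rms{B^t}^2\le4/(\lambda T)$ and $\rms{Z^t}\le12/\lambda$. Writing $D^t=(D^t-Z^t)+B^t+(Z^t-B^t)$ and using~\eqref{eq:ttsvd} yields
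\[
 \rms{D^t}_{K\rho_t}\le\frac2{3\sqrt T}+\frac2{\sqrt{\lambda T}}+\frac{12}{\lambda\sqrt T}\le\frac{15}{\lambda\sqrt T}.
\]
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:proxy}}

The next lemma is the central step, and the only one that needs the center to be random.

\begin{lemma}\label{lem:tangent}
Consider randomly centered data with $|y|\le1$. Let $1\le k<q$, $a>0$, and fix $\rho$. Let $S=S(\mu,\omega)$ be a tensor of order $k$ and rank at most $\rho$, depending measurably on $\mu$ and on an independent random element $\omega$. If $\rms{M_k-S}_{K\rho}\le a$, then
\[
 \rms{M_{k+1}-(\Pi_S\otimes I)M_{k+1}}_\rho\le66K\sigma^{-1}a^{1/10}.
\]
\end{lemma}

\begin{lemma}\label{lem:estimate}
Let $|y|\le1$, $1\le k<q$ and $\eta\in(0,1]$. Fix $\mu$ and a train $S$ of order $k$ and rank at most $\rho$. From $\bigO(16^qq^4\eta^{-2}d\rho^2\log(2d\rho))$ fresh examples, in time $2^{\bigO(q)}\eta^{-2}(d\rho)^5$, one can compute a train $Z$ of rank at most $k\rho d$ with
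\[
 \rms{Z-(\Pi_S\otimes I)M_{k+1}}_\rho\le\eta,\qquad \rms{Z}\le2 .
\]
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:proxy}]
Clip $y$ to $[-2/\eta,2/\eta]$. Since $\E y^4\le1$, this changes $y$ by at most $\eta/2$ in $L^2$. By Bessel's inequality it changes $M_k$ by at most $\eta/2$ in $\rms{\cdot}$. After rescaling and replacing $\eta$ with $\eta^2/4$, we may assume $|y|\le1$.

We induct on $k$, for all $R$ and $\eta$. For $k\le1$, take $\rho=R$ and let $S$ be the mean of $\lceil4d/\eta^2\rceil$ copies of $y\Psi_k$.

Now let $k\ge1$, and suppose that we want parameters $(R,\eta)$ at order $k+1$. Set
\[
 T=\Big\lceil\frac{225}{\eta^2}\Big\rceil,\quad \xi=\frac1{6\sqrt T},\quad R'=R(1+K^3T)^T,\quad a=\Big(\frac{\sigma\xi}{132K}\Big)^{10}.
\]
Run the order-$k$ algorithm with parameters $(R',a)$, obtaining $S$ and $\rho'\ge R'$. The examples can be generated from $\mu$ and independent randomness, so $S$ has the form required by Lemma~\ref{lem:tangent}. As $\rho'$ is independent of $\mu$, we may apply that lemma conditionally on $\rho'$. Squaring, averaging over $\rho'$, and using the concavity of $s\mapsto s^{1/10}$ gives
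\[
 \rms{M_{k+1}-(\Pi_S\otimes I)M_{k+1}}_{R'}\le\xi/2 .
\]
Lemma~\ref{lem:estimate} with accuracy $\xi/2$ then gives $Z$ with $\rms{Z-M_{k+1}}_{R'}\le\xi$ and $\rms{Z}\le2$.

Apply Lemma~\ref{lem:greedy} with $\mathcal A=I$, $\lambda=1$, $M=M_{k+1}$ and $Z^t=Z-G^t$. Return $G^t$ and $\rho_t$ for the random index $t$. The error is at most $15/\sqrt T\le\eta$, and $\rho_t$ is independent of $\mu$.

It remains to count the cost. Each descent in order replaces $\eta$ with at least $(\sigma\eta/(c_0q))^{10}$, for an absolute $c_0$. So all the accuracies exceed $(\sigma\eta/(c_0q))^{10^q}$. Each descent also multiplies the rank parameter by $(1+K^3T)^T$, with $T$ inverse quadratic in the current accuracy. All rank parameters are therefore at most $CR$, with $C$ of the stated form. A tensor-train SVD of a train of rank $s$ costs $\bigO(qds^3)$~\cite{O11}, and here $s\le CRd$. Together with Lemma~\ref{lem:estimate}, this gives the claimed bounds. \qed
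\end{proof}

\begin{proof}[of Lemma~\ref{lem:tangent}]
All Hermite tensors have norm at most $1$, so we may assume $a\le1$. We move the center along a random curve and compare the tensors $S$ at nearby points. This is only a device of the analysis: the algorithm sees one center.

\emph{A stationary curve.} Let $u,v$ be standard Gaussian vectors, independent of each other and of $\omega$. Put
\[
 \mu(t)=\mu_0+\sigma(u\cos t+v\sin t),\qquad m(t)=M_k(\mu(t)).
\]
The joint law of $(\mu(t),\mu'(t),\omega)$ does not depend on $t$. Let $F(u)=M_k(\mu_0+\sigma u)$. By~\eqref{eq:derivative}, $\|\nabla F\|^2\le k+1$ and $\|\nabla^2F\|^2\le(k+1)(k+2)$. With $\Delta$ denoting the Laplacian,
\[
 m'(0)=\nabla F[v],\qquad m''(0)=\big(\nabla^2F[v,v]-\Delta F\big)+\big(\Delta F-\nabla F[u]\big).
\]
Given $u$, the first bracket has mean zero and second moment $2\|\nabla^2F\|^2$. By Gaussian integration by parts, the second has second moment $\E\|\nabla^2F\|^2+\E\|\nabla F\|^2$. Hence for all $t$,
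\begin{equation}\label{eq:smooth}
 \rms{m'(t)}\le b,\qquad \rms{m''(t)}\le b,\qquad\text{where } b=2K .
\end{equation}

\emph{The proxies lie near a line.} Let $\tau=\sqrt a$ and $N=\lceil a^{-1/5}\rceil$. For $0\le i\le N$, define
\[
 t_i=\frac{i\tau}N,\quad S_i=S(\mu(t_i),\omega),\quad A=\frac{S_N-S_0}\tau,\quad Y_i=S_i-S_0-t_iA .
\]
Set $\delta=2a/\tau+b\tau\le2b\sqrt a$. By~\eqref{eq:smooth}, the chord of $m$ over $[0,\tau]$ is within $b\tau^2$ of $m(t_i)$ at time $t_i$, and its slope is within $b\tau$ of $m'(t_i)$, both in $\rms{\cdot}$. Also $\rms{S_i-m(t_i)}_{K\rho}\le a$ for every $i$. The tensors $Y_i$ and $A$ have rank at most $3\rho\le K\rho$, so by~\eqref{eq:norms} their Frobenius norms equal their $(K\rho)$-norms. It follows that
\begin{equation}\label{eq:line}
 \rms{Y_i}\le\tau\delta,\qquad \rms{m'(t_i)-A}_{K\rho}\le\delta,\qquad \rms{A}\le b+\delta .
\end{equation}

\emph{The line is almost tangent at most of the proxies.} Fix a cut $j<k$, and identify tensors with their $j$th unfoldings. Let $L_i$ and $R_i$ project onto the orthogonal complements of the column and row spaces of $S_i$. Then $L_lS_l=0$ and $S_iR_i=0$, so for $l<i$,
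\[
 0=L_l(S_i-S_l)R_i=(t_i-t_l)L_lAR_i+L_l(Y_i-Y_l)R_i .
\]
Since $t_i-t_l\ge\tau/N$, we conclude from~\eqref{eq:line} that
\begin{equation}\label{eq:offdiag}
 \rms{L_lAR_i}\le2N\delta\qquad(l<i).
\end{equation}

We use this to bound the terms with $l=i$ on average. Let $\Gamma_1=I$ and $\Gamma_{i+1}=(I-L_i)\Gamma_i$. By Pythagoras, $\|L_i\Gamma_iA\|^2=\|\Gamma_iA\|^2-\|\Gamma_{i+1}A\|^2$, so
\begin{equation}\label{eq:pyth}
 \sum_{i=1}^N\|L_i\Gamma_iA\|^2\le\|A\|^2 .
\end{equation}
The telescoping identity $I-\Gamma_i=\sum_{l=1}^{i-1}(I-L_{i-1})\cdots(I-L_{l+1})L_l$ gives
\[
 \|L_iAR_i\|\le\|L_i\Gamma_iA\|+\sum_{l=1}^{i-1}\|L_lAR_i\| .
\]
Combining this with \eqref{eq:line}, \eqref{eq:offdiag} and~\eqref{eq:pyth},
\[
 \Big(\frac1N\sum_{i=1}^N\rms{L_iAR_i}^2\Big)^{1/2}\le\frac{b+\delta}{\sqrt N}+2N^2\delta .
\]
Now square, sum over the cuts $j$, and apply~\eqref{eq:normal}. For some $i$,
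\[
 \rms{(I-\Pi_{S_i})A}\le\sqrt k\Big(\frac{b+\delta}{\sqrt N}+2N^2\delta\Big).
\]
By \eqref{eq:tests} and~\eqref{eq:line}, $\rms{(I-\Pi_{S_i})(m'(t_i)-A)}_\rho\le\delta$. Stationarity and $a^{-1/5}\le N\le2a^{-1/5}$ therefore give
\begin{equation}\label{eq:directional}
 \rms{(I-\Pi_{S_0})m'(0)}_\rho\le\sqrt k\Big(\frac b{\sqrt N}+4N^2\delta\Big)\le33\sqrt k\,b\,a^{1/10}.
\end{equation}

\emph{From one direction to all.} Let $W=M_{k+1}-(\Pi_{S_0}\otimes I)M_{k+1}$, evaluated at $\mu(0)$. It is independent of $v$, and by~\eqref{eq:derivative},
\[
 (I-\Pi_{S_0})m'(0)=\sigma\sqrt{k+1}\,W[v].
\]
If $G$ has order $k+1$, rank at most $\rho$ and norm at most $1$, then $G[v]$ has rank at most $\rho$ and $\E_v\|G[v]\|^2\le1$. Thus
\[
 \ip{W}{G}=\E_v\ip{W[v]}{G[v]}\le\big(\E_v\|W[v]\|_{(\rho)}^2\big)^{1/2}.
\]
Taking the supremum over $G$ gives $\rms{W}_\rho\le\rms{W[v]}_\rho$, and~\eqref{eq:directional} completes the proof. \qed
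\end{proof}

\begin{proof}[of Lemma~\ref{lem:estimate}]
We use the following inequality~\cite[Theorem I]{T16}. Let $X=\sum_lX_l$ be a sum of independent centered matrices with at most $p$ rows and at most $p$ columns. Put $\ell=4(1+2\lceil\log2p\rceil)$ and $\nu=\max(\|\E XX^T\|_{\mathrm{op}},\|\E X^TX\|_{\mathrm{op}})$. Then
\begin{equation}\label{eq:tropp}
 (\E\|X\|_{\mathrm{op}}^2)^{1/2}\le\sqrt{\ell\nu}+\ell\,\big(\E\max_l\|X_l\|_{\mathrm{op}}^2\big)^{1/2}.
\end{equation}

Take $p=\rho d$. For $1\le j\le k$, identify the range of $E_j\otimes Q_j\otimes I$, unfolded at $j$, with a space of matrices of size at most $p\times p$. Let $A_j$ and $Y$ be the projections of $M_{k+1}$ and $y\Psi_{k+1}$ onto it. By~\eqref{eq:psi}, $\E Y=A_j$ and $\E\ip{B}{Y}^2\le4^q\|B\|^2$ for all $B$. Therefore $\E\|Y\|^2\le4^qp^2$, and $\E YY^T$ and $\E Y^TY$ have operator norm at most $4^qp$.

Let $\hat A_j$ be the mean of $n$ copies of $Y\mathbf 1\{\|Y\|\le p\theta\}$, where $\theta=\sqrt{n/(\ell p)}$. The truncation acts with probability at most $4^q/\theta^2$. By Cauchy--Schwarz, the bias then has Frobenius norm at most $4^q/\theta$. With $e_j=\|\hat A_j-A_j\|_{\mathrm{op}}$, inequality~\eqref{eq:tropp} gives
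\[
 (\E e_j^2)^{1/2}\le\frac{4^q}\theta+2^q\sqrt{\frac{\ell p}n}+\frac{2\ell p\theta}n\le2\cdot4^q\sqrt{\frac{\ell p}n}.
\]
Choose $m=\lceil9k^2\rho/\eta^2\rceil$ and $n=4\cdot16^qk^2m\ell p$, so that the right side is $1/(k\sqrt m)$.

Let $Z_j$ be the best approximation of $\hat A_j$ of matrix rank at most $m$, and let $Z=\sum_jZ_j$. Since $\|A_j\|\le1$, Weyl's inequality gives $\|Z_j-A_j\|_{\mathrm{op}}\le m^{-1/2}+2e_j$. By~\eqref{eq:norms},
\[
 \rms{Z-(\Pi_S\otimes I)M_{k+1}}_\rho\le(k+2)\sqrt{\rho/m}\le\eta .
\]
Also $\|Z_j\|\le\|A_j\|+\sqrt m\,e_j$, and the blocks are mutually orthogonal. So $\|Z\|\le1+\sqrt m\sum_je_j$, and $\rms{Z}\le2$.

Each $Z_j$ lies in $U_{j-1}\otimes\reals^d\otimes V_j\otimes\reals^d$, and so is a train of rank at most $\rho d$. Nested orthonormal bases of the spaces $U_j$ and $V_j$ are obtained from $S$ by orthogonalization sweeps~\cite{O11}. In these bases, $Y$ is the real part of a rank-one complex matrix, whose factors are found by contracting with $\zeta$ one index at a time. This costs $\bigO(qp^2)$ per example and block, and each decomposition costs $\bigO(p^3)$, which gives the time bound. \qed
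\end{proof}

\section{Proof of Corollary~\ref{cor:classes}}

Suppose that $0\in\mathcal F$, and that at each center every $g\in\mathcal F$ equals some $g_G$ with $\rk G_k\le R$ and $\|G\|^2\le\kappa\|g\|_\mu^2$. Only functions with $\Risk_\mu(g)\le\Risk_\mu(0)$ matter in the infimum, and they satisfy $\|g\|_\mu^2\le4\E_\mu y^2$. Hence
\[
 \opt_\mu\le\inf_{g\in\mathcal F}\Risk_\mu(g)+4\kappa\varepsilon\,\E_\mu y^2 .
\]
It is thus enough to run Theorem~\ref{thm:main} with accuracy $\varepsilon/(4\kappa+1)$. We find $R$ and $\kappa$ in each case.

\emph{(a)} If a function depends only on the projection of $x$ onto a subspace $U$ of dimension at most $s$, its $k$th Hermite tensor lies in $U^{\otimes k}$ by~\eqref{eq:derivative}. That tensor has rank at most $s^k$. A Tensor Machine is a sum of at most $qr$ such functions with $s=q$. Taking $G_k$ to be its own Hermite tensors gives $R=q^{q+1}r$ and $\kappa=1$.

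\emph{(b)} Ranks and norms are invariant under orthogonal changes of coordinates, so we may use the coordinates in which $g$ has width at most $r$. Let $\hat g(\alpha)$ be its coefficients in the orthonormal product Hermite basis centered at $\mu$. Expanding the factors in the definition of width gives, for each $i$,
\begin{equation}\label{eq:width}
 \hat g(\alpha)=\sum_{l=1}^r\hat u_l(\alpha_1,\dots,\alpha_{i-1})\,\hat v_l(\alpha_i,\dots,\alpha_d).
\end{equation}
Let $G_k$ vanish except on nondecreasing index sequences. At the sequence with multiplicities $\alpha$, let it equal $\hat g(\alpha)\sqrt{k!/\alpha!}$. Then $g=g_G$ and $\|G\|^2\le q!\,\|g\|_\mu^2$.

Group the nonzero rows of $G_k^{\langle j\rangle}$ by their last index $i$ and by the number of times that $i$ occurs in the row. Within a group, the row determines $\alpha_1,\dots,\alpha_{i-1}$. The column determines $\alpha_i,\dots,\alpha_d$, and also whether the whole sequence is nondecreasing. By~\eqref{eq:width}, each of these at most $qd$ groups has rank at most $r$. So $R=qdr$ and $\kappa=q!$.

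A Factorization Machine is a constant plus a linear combination of at most $qr$ elementary symmetric polynomials $e_p(\omega_1x_1,\dots,\omega_dx_d)$ with $p\le q$. Across any cut of the variables, $e_p$ splits into the $p+1$ products $e_le_{p-l}$. This gives the width bound stated before the corollary.

\emph{(c)} Let $g_{\le q}$ be the projection of $g$ onto the polynomials of degree at most $q$ in $L^2(\Normal(\mu,I))$. The Hermite expansion of the gradient gives
\[
 \|g-g_{\le q}\|_\mu^2\le\E_\mu\|\nabla g\|^2/(q+1)\le\Lambda^2/(q+1).
\]
By orthogonality, $\Risk_\mu(g_{\le q})\le\Risk_\mu(g)+2\Lambda(\E_\mu y^2/(q+1))^{1/2}$. For $q=1+\lceil16\Lambda^2/\varepsilon^2\rceil$, the last term has expectation at most $\varepsilon/2$. As in (a), the functions $g_{\le q}$ admit $R=s^qr$ and $\kappa=1$. Competing with them to accuracy $\varepsilon/2$ completes the proof. \qed

\end{document}
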